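\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algpseudocode,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\clip}{\operatorname{clip}}

\title{\LARGE \bf The Tolerance Threshold for Decentralized Equilibrium Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper determines, up to a polynomial, how many stages $n$ agents need to learn an approximate equilibrium of an unknown game. Agent $i$ has $m_i\le m$ actions, payoffs in $[0,1]$, and a tolerance $\epsilon^i\ge 1/n$ for suboptimal responses. Let $\Gamma=\sum_i(1-1/m_i-\epsilon^i)_+^2$. For fixed $m$, we prove that the optimal number of stages lies between $n^{-O(1)}e^{\Omega(\Gamma)}$ and $n^{O(1)}e^{O(\Gamma)}$. Thus polynomially many stages suffice if and only if $\Gamma=O(\log n)$, and any constant improvement on the guarantee of uniformly random play takes exponential time. The upper bound is attained by payoff-based dynamics that send single-bit messages over arbitrary connected dynamic networks and also select among equilibria by social welfare. The lower bound holds even if messages are unrestricted or, alternatively, if agents know their own payoff functions. It covers tolerances above $1/2$, at which any two games have a common approximate equilibrium.
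\end{abstract}

\section{INTRODUCTION}

Agents in networked systems rarely insist on exact best responses. A designer can use their \emph{tolerance} in two ways. It enlarges the set of stable outcomes, so that better ones can be selected. It may also make a stable outcome faster to find. The second use is important in large systems, where the joint action space is too big to search. However, it has not been known how much tolerance is needed to avoid such a search.

For example, the payoff-based dynamics of \cite{Marden14,Pradelski12} select efficient outcomes or efficient equilibria in the sense of stochastic stability, and \cite{Menon13} weakens their structural requirements with binary messages. These guarantees are asymptotic. Randomized content/discontent signals lead to finite-time guarantees, both for welfare maximization \cite{Kiremitci25} and for equilibrium selection with agent-specific tolerances \cite{Kiremitci26a}.

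Recently, Kiremitci and Sayin \cite{Kiremitci26b} carried this approach to dynamic communication networks. Their regret is logarithmic in the horizon, up to an exploration offset. However, the exploration length they prescribe is at least quadratic in the number of joint actions, whatever the tolerances are. They name more efficient exploration as a direction for future work.

This paper determines how efficient exploration can be, for every tolerance profile. An agent with $m_i$ actions who plays uniformly at random loses at most $1-1/m_i$ relative to a best response. Call the amount by which the agent's tolerance falls below this level its \emph{demand}. We show that the learning time is governed by the sum $\Gamma$ of the squared demands. Our contributions are: (i) single-bit dynamics for dynamic networks that reach an approximate equilibrium in $\mathrm{poly}(n)e^{O(\Gamma)}$ stages, with a welfare guarantee; (ii) a lower bound of $e^{\Omega(\Gamma)}$ on communication, and hence on the learning time; (iii) the resulting learning curve, namely that the best common tolerance attainable in $T$ stages with $m$ actions is $1-1/m-\Theta(\sqrt{\log T/n})$.

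The lower bound is the main contribution, and it belongs to the literature on the informational complexity of equilibria. Hart and Mansour \cite{Hart10} bounded the speed of uncoupled dynamics through communication complexity. For approximate Nash equilibria, the works \cite{Babichenko16,Chen17,Rubinstein16} culminated in a $2^{\Omega(n)}$ bound on payoff queries, and Babichenko and Rubinstein \cite{Babichenko17} proved the same bound for communication. These results require a sufficiently small constant tolerance. On the computational side, two-action graphical games are PPAD-hard for every tolerance below $1/2$ \cite{Deligkas23}. Deng et al.\ \cite{Deng26} amplify hardness in games with constantly many players and large action sets. Their players choose sequences of profiles of a base game, and the population is reweighted round by round. We adapt this idea in Lemma~\ref{lem:lists}, where the added difficulty is that neither side knows how the other should be reweighted. Our bound is unconditional, keeps the action sets fixed, and reaches to within $O(\sqrt{\log n/n})$ of the trivial tolerance $1-1/m$.

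Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:alg} describes the dynamics. Section~\ref{sec:results} states and proves the results. Section~\ref{sec:examples} applies them to particular populations, and Section~\ref{sec:conclusion} concludes.

\section{PROBLEM FORMULATION}\label{sec:problem}

Consider a normal-form game with agents $i\in\{1,\ldots,n\}$, $n\ge2$. Agent $i$ has an action set $A^i$ of size $m_i\in\{2,\ldots,m\}$ and a payoff function $u^i:A\to[0,1]$, where $A=\prod_jA^j$. Payoffs extend to profiles $x=(x^i)_i$ of independent mixed strategies by expectation. Given tolerances $\epsilon=(\epsilon^i)_i$ with $\epsilon^i\ge0$, a profile $x$ is an \emph{$\epsilon$-equilibrium} if
\be
u^i(x)\ge u^i(b,x^{-i})-\epsilon^i\quad\forall i,\ \forall b\in A^i.
\ee
Unlike \cite{Kiremitci26b}, we admit mixed profiles, so an $\epsilon$-equilibrium always exists. As in that work, the social welfare is
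\be
\SW(x):=\sum_{i=1}^n w^i g^i(u^i(x)),
\ee
with weights $w^i>0$ and increasing functions $g^i:[0,\infty)\to[-\infty,\infty)$. Define the demands and their squared sum by
\be\label{eq:Gamma}
\gamma^i:=\Big(1-\frac1{m_i}-\epsilon^i\Big)_+,\qquad \Gamma:=\sum_{i=1}^n(\gamma^i)^2.
\ee

The game is played repeatedly. At stage $t$, agent $i$ observes only its own action and a realized payoff in $[0,1]$. Given the past and the joint action $a_t$, this payoff has mean $u^i(a_t)$. The agent then broadcasts one bit to its neighbors in a connected undirected graph, which may change arbitrarily between stages. Agents know their indices, the sizes $(m_i)_i$, the tolerances, and $(w^i,g^i)_i$. They know neither the payoff functions nor the graphs.

The \emph{learning time} $T^*(\epsilon)$ is the least $T\ge1$ for which some dynamics have the following property. In every game and on every graph sequence, the strategies to which the agents commit after $T$ stages form an $\epsilon$-equilibrium with probability at least $2/3$. Our goal is to \emph{characterize $T^*(\epsilon)$ for all tolerance profiles}. We count stages and bits, and do not restrict local memory or computation.

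\section{LEARNING DISPERSED EQUILIBRIA OVER NETWORKS}\label{sec:alg}

In this section, we first show that tolerant agents have equilibria that are spread over many joint actions. We then describe dynamics that evaluate all such profiles from one exploration sample.

\subsection{Dispersed Equilibria}

Define the \emph{concentration} of a profile by
\be
\kappa(x):=|A|\sum_{a\in A}x(a)^2=\prod_{i=1}^n m_i\|x^i\|_2^2,
\ee
where $x(a)=\prod_ix^i(a^i)$. It ranges from $1$ for uniform play to $|A|$ for pure profiles.

\begin{lemma}\label{lem:exist}
Every game has an $\epsilon$-equilibrium $x$ with $\kappa(x)\le e^{2m\Gamma}$.
\end{lemma}

\begin{proof}
Let $\mathcal E^i(b)$ play $b$ with probability $1/m_i+\gamma^i$ and the other actions with equal probabilities. This is the in-phase exploration kernel of \cite{Kiremitci26b}, tuned to the agent's tolerance. Let $x$ be induced by a Nash equilibrium of the finite game whose actions are the strategies $\mathcal E^i(b)$. For every $b$,
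\[
u^i(x)\ge u^i(\mathcal E^i(b),x^{-i})\ge u^i(b,x^{-i})-\epsilon^i .
\]
By convexity, $m_i\|x^i\|_2^2$ is at most
\[
m_i\|\mathcal E^i(b)\|_2^2=1+\frac{m_i^2(\gamma^i)^2}{m_i-1}\le e^{2m(\gamma^i)^2}.
\]
Taking the product over $i$ proves the claim.
\end{proof}

\subsection{Reweighted Content Dynamics}

The dynamics take a concentration budget $B\ge1$, an accuracy $\eta\in(0,1]$, and a failure probability $\beta\in(0,1)$. Put $\zeta=\eta/10$, $H=2mB$, and $D=\lceil nm/\zeta\rceil$. Let $X$ be the set of profiles whose probabilities are multiples of $1/D$, and set
\be
K:=\big\lceil 3H\zeta^{-2}\ln(2n|X|/\beta)\big\rceil .
\ee

\textit{Exploration:} For $K$ stages, agents play uniformly and independently. Agent $i$ draws a content signal $s_t^i\in\{0,1\}$ whose mean is its realized payoff.

\textit{Flooding:} Each pair $(a_t^i,s_t^i)$ is encoded in at most $m$ bits, and each bit gets its own slot of $n-1$ stages. Within a slot, an agent broadcasts $1$ if it owns the bit and the bit is $1$, or if it has heard a $1$ in that slot. By connectivity, a $1$ reaches a new agent at every stage until it has reached all of them. Thus everyone learns the entire sample.

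\textit{Selection:} Each agent computes the truncated importance-sampling estimates \cite{Ionides08}
\be\label{eq:est}
\hat u^j(x):=\frac1K\sum_{t=1}^K\min\{|A|x(a_t),H/\zeta\}\,s_t^j .
\ee
A \emph{candidate} is a profile $x\in X$ with $\kappa(x)\le 2B$ and
\be\label{eq:test}
\hat u^j(b,x^{-j})-\hat u^j(x)\le\epsilon^j+6\zeta\quad\forall j,\ \forall b\in A^j.
\ee
Algorithm~\ref{alg:main} commits to the candidate with the best estimated welfare. Sampling was used in a related way to find smooth equilibria in \cite{Daskalakis23}.

\begin{algorithm}[t]
\caption{Reweighted Content Dynamics for Agent $i$}\label{alg:main}
\begin{algorithmic}
\small
\For{$t=1,\ldots,K$}
\State play $a_t^i\sim\mathrm{Uniform}(A^i)$ and receive the payoff $u_t^i$
\State draw $s_t^i\sim\mathrm{Bernoulli}(u_t^i)$
\EndFor
\State flood all pairs $(a_t^j,s_t^j)$, one bit per slot
\State let $\hat x$ maximize $\sum_jw^jg^j(\hat u^j(x)+3\zeta)$ over the candidates
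\Statex (break ties lexicographically; if there is none, let $\hat x$ be uniform)
\State commit to $\hat x^i$
\end{algorithmic}
\end{algorithm}

\section{ANALYTICAL RESULTS}\label{sec:results}

The following theorem characterizes the learning time.

\medskip
\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $m$, such that
\be\label{eq:main}
n^{-C}e^{c\Gamma}\le T^*(\epsilon)\le n^{C}e^{4m\Gamma}
\ee
whenever $\epsilon^i\ge1/n$ for all $i$. The lower bound holds for all $\epsilon\ge0$, and it also holds in each of the following models:
\begin{itemize}
\item[(a)] agents exchange unrestricted messages over a complete network;
\item[(b)] agents know their own payoff functions, observe all actions, and broadcast one bit per stage to everyone.
\end{itemize}
\end{theorem}
\medskip

The two bounds follow from the next two theorems.

\medskip
\begin{theorem}\label{thm:upper}
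Algorithm~\ref{alg:main} commits after
\[
O\Big(B\,m^3n^3\eta^{-2}\log\frac{mn}{\eta\beta}\Big)
\]
stages. Suppose that some $\epsilon$-equilibrium has concentration at most $B$, as is always the case if $B\ge e^{2m\Gamma}$. Then, with probability at least $1-\beta$, the profile $\hat x$ is an $(\epsilon+\eta)$-equilibrium, and
\be\label{eq:welfare}
\sum_{i=1}^nw^ig^i(u^i(\hat x)+\eta)\ge\SW(x^*)
\ee
for every $\epsilon$-equilibrium $x^*$ with $\kappa(x^*)\le B$.
\end{theorem}
\medskip

\begin{theorem}\label{thm:lower}
There are constants $c,C_0>0$, depending only on $m$, with the following property. If $\Gamma\ge C_0\ln n$, the agents can be divided into two teams for which the task below has public-coin randomized communication complexity at least $e^{c\Gamma}$. Each team is given the payoff functions of its members, with values in $\{0,1\}$. It must output strategies for its members so that the two outputs form an $\epsilon$-equilibrium with probability at least $2/3$.
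\end{theorem}
\medskip

\begin{remark}
For $B=|A|$, the benchmark in \eqref{eq:welfare} includes every pure or mixed $\epsilon$-equilibrium. The linear dependence on $B$ is necessary for all $B\le|A|$. Take a set $S$ of agents with $M_S\in(B/m,B]$ joint actions. Pay everyone $1$ if $S$ plays a secret, uniformly drawn joint action, and $0$ otherwise. This game has an exact equilibrium with payoff $1$ and concentration $M_S$. Nothing is observed until the secret is played, so the probability of committing to a payoff above $1/2$ after $T$ stages is at most $(T+1)/M_S$.
\end{remark}

\begin{remark}\label{rem:half}
If all tolerances are at least $1/2$, any two games on $A$ have a common $\epsilon$-equilibrium. To see this, apply Kakutani's theorem to the average of their best-response correspondences. Hence no gadget can force agents to represent a prescribed bit, as the usual reductions require. For $m\ge3$, Theorem~\ref{thm:lower} covers this range, up to $1-1/m$.
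\end{remark}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}:}
Apply Theorem~\ref{thm:upper} with tolerances $\epsilon^i-1/n$, $\eta=1/n$, and $\beta=1/3$. The squared demands for these tolerances sum to at most $2\Gamma+2/n$. Thus $B=e^{4m\Gamma+2m}$ suffices, which gives the upper bound.

For the lower bound, let realized payoffs be deterministic and in $\{0,1\}$. In model (a), both teams simulate all agents with public coins and exchange the $n$ payoffs at every stage. In model (b), each team simulates its members and sends their actions and bits. Either simulation costs at most $mn$ bits per stage. Theorem~\ref{thm:lower} gives $T\ge e^{c\Gamma}/(mn)$ if $\Gamma\ge C_0\ln n$. Otherwise the left side of \eqref{eq:main} is at most $1$, provided that $C\ge cC_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix $i$ and $x\in X$ with $\kappa(x)\le H$. The pairs $(a_t,s_t^i)$ are i.i.d. The ratio $\Lambda=|A|x(a_t)$ satisfies $\E[\Lambda s_t^i]=u^i(x)$ and $\E[\Lambda^2]=\kappa(x)\le H$. Truncation in \eqref{eq:est} therefore changes the mean by at most
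\[
\E[\Lambda\,\mathbb I_{\{\Lambda>H/\zeta\}}]\le\zeta\,\E[\Lambda^2]/H\le\zeta .
\]
The summands lie in $[0,H/\zeta]$ and have variance at most $H$. By Bernstein's inequality, $\hat u^i(x)$ is more than $\zeta$ from its mean with probability at most $2e^{-K\zeta^2/(3H)}$. Hence, with probability at least $1-\beta$,
\be\label{eq:good}
|\hat u^i(x)-u^i(x)|\le2\zeta\quad\forall i,\ \forall x\in X:\kappa(x)\le H.
\ee

Assume \eqref{eq:good}. Since $\kappa(b,x^{-i})\le m\kappa(x)$, it applies to all $x\in X$ with $\kappa(x)\le2B$ and to their pure deviations. By \eqref{eq:test}, every candidate is an $(\epsilon+10\zeta)$-equilibrium.

Let $x^*$ be an $\epsilon$-equilibrium with $\kappa(x^*)\le B$. Round it to $x\in X$, changing each probability by at most $1/D$. All payoffs, including those of deviations, change by at most $nm/D\le\zeta$. Each factor of $\kappa$ is at least $1$ and grows by at most $2m/D$, so $\kappa(x)\le e^{2\zeta}B\le2B$. Thus $x$ is a candidate. Moreover,
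\[
u^i(\hat x)+5\zeta\ge\hat u^i(\hat x)+3\zeta,\qquad \hat u^i(x)+3\zeta\ge u^i(x^*).
\]
Together with the choice of $\hat x$, these inequalities give \eqref{eq:welfare}. Finally, the dynamics use at most $mn^2K$ stages, and $|X|\le(D+1)^{mn}$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

We first construct a hard fixed-point problem for two teams whose maps have sparse values (Lemmas~\ref{lem:path}--\ref{lem:teams}). In view of Remark~\ref{rem:half}, we can only force a block of agents to display a short \emph{list} that contains a prescribed word. Lemma~\ref{lem:lists} shows that lists suffice, and Lemma~\ref{lem:code} implements them.

Throughout, $\|\cdot\|$ is the maximum norm and $\clip$ is the projection onto $[0,1]$. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries.

\medskip
\textit{A Hidden Path:} Let $\ell\ge1$, $N=2^\ell$, and $V=\{0,\ldots,N\}\times\{0,1\}^\ell$. Given $\omega\in\{0,1\}^N$, put $\omega_j=0$ for $j\notin\{1,\ldots,N\}$ and define the path
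\[
v_j:=(j,\ \omega_{j-\ell+1}\cdots\omega_j),\qquad j=0,\ldots,N.
\]
We call the first coordinate of a vertex its layer. Note that $v_0$ does not depend on $\omega$. Each vertex has a seven-bit \emph{record}. The record is zero off the path, and at $v_j$ it is
\[
(1,\ \omega_{j-\ell-2},\omega_{j-\ell-1},\omega_{j-\ell},\ \omega_{j+1},\omega_{j+2},\omega_{j+3}).
\]
Thus $v_j$ and its record determine the path within three steps of $v_j$.

As in \cite{Babichenko17}, we split the records between the teams. Let $M=(7|V|)^{256}$ and $[M]=\{1,\ldots,M\}$. For each record bit, team~1 holds a pointer in $[M]$ and team~2 holds an array in $\{0,1\}^M$. The bit is the array entry at the pointer. The teams are promised that the resulting records come from some $\omega$.

\begin{lemma}\label{lem:path}
Computing $\omega_N$ with probability at least $2/3$ requires $\Omega(N/\ell)$ bits of communication.
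\end{lemma}

\begin{proof}
We use the lifting theorem of G\"o\"os, Pitassi, and Watson \cite{Goos20}. It states that if a possibly partial Boolean function of $k$ bits has randomized query complexity $q$, then its composition with the above pointer gadget of size $k^{256}$ has randomized communication complexity $\Theta(q\log k)$.

It thus suffices to show that a deterministic algorithm reading $q\le N/(4(\ell+3))$ records succeeds with probability below $2/3$ for uniform $\omega$. Consider a fictitious run in which the $k$th read is answered truthfully if its layer is at most $(k-1)(\ell+3)+\ell$, and with zero otherwise. By induction, the first $k$ answers depend only on the first $k(\ell+3)$ bits of $\omega$. If the $k$th read lies above the stated layer, it therefore hits the path with probability $1/N$. The real and fictitious runs differ with probability at most $q/N\le1/16$. The fictitious output is independent of $\omega_N$, so the success probability is at most $1/2+1/16$.
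\end{proof}

\medskip
\textit{A Sparse Fixed-Point Problem:} The next map is a variant of the path-following constructions of \cite{Lin85,Hirsch89}. Let $e_v$ denote the unit vector at $v$.

\begin{lemma}\label{lem:map}
For each $\omega$ there is a map $\Phi_\omega:[0,1]^V\to[0,1]^V$, with $3$-sparse values and an absolute Lipschitz constant, such that:
\begin{itemize}
\item[(a)] if $\|y\|<3/8$, then $\Phi_\omega(y)=e_{v_0}$;
\item[(b)] if $y(v)>1/4$, then $\Phi_\omega(y)$ depends on $\omega$ only through the record of $v$;
\item[(c)] if $\|\Phi_\omega(y)-y\|\le1/32$, then $y(v_N)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P:\mathbb R\to[0,1]^V$ interpolate $P(j)=e_{v_j}$ linearly on $[0,N]$ and be constant beyond each end. Put $d=d(y):=32\min_\theta\|y-P(\theta)\|$. If $d\le4$, then $\|y\|\ge3/8$, and all entries of $y$ above $1/8$ lie at the endpoints of one nearest segment. In that case define
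\[
\theta=\theta(y):=\frac{\sum_j j\,(y(v_j)-1/4)_+}{\sum_j(y(v_j)-1/4)_+}.
\]
Let $\Phi_\omega(y)=P(0)$ if $d\ge3$. Otherwise, let
\begin{align*}
\Phi_\omega(y):={}&(1-\clip(d-2))\,P\big(\theta+2-4\clip(d-1)\big)\\
&+\clip(d-2)\,P(0).
\end{align*}
The values are $3$-sparse, and (a) holds.

On $\{d<4\}$, the denominator of $\theta$ is at least $1/8$, and only two consecutive indices contribute. So $\theta$ is locally Lipschitz there with an absolute constant. The displayed formula for $\Phi_\omega$ is valid on $\{d<4\}$, and $\Phi_\omega$ is constant on $\{d>3\}$. These relatively open sets cover the convex domain, which gives the Lipschitz bound.

For (b), if $v$ is off the path then $d>8$ and $\Phi_\omega(y)=e_{v_0}$. If $v=v_j$, then $\min\{d,4\}$ is determined by the segments that meet $e_{v_j}$. When $d<4$, they also determine $\theta-j\in(-1,1)$. Apart from $P(0)$, the formula then uses $P$ only on $(j-3,j+3)$.

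For (c), observe that $\Phi_\omega(y)$ lies on the curve $P$ unless $2<d<3$ and $\theta>2$. If it lies on the curve, the hypothesis gives $d\le1$. In either case, a largest entry of $y$ is at some $v_j$ with $|j-\theta|\le1/2$ and $y(v_j)\ge3/8$. Hence $\Phi_\omega(y)$ is positive at $v_j$. If $2<d<3$ and $\theta>2$, then $\Phi_\omega(y)$ is a mixture of $P(\theta-2)$ and $P(0)$. Both vanish at $v_j$, a contradiction. Therefore $d\le1$ and $\Phi_\omega(y)=P(\theta+2)$, which is positive at $v_j$ only if $j=N$.
\end{proof}

We now factor $\Phi_\omega$ into two private maps, in the spirit of \cite{Roughgarden16}. Let $I$ be the disjoint union of $V$ and $V\times[M]^7$. Vectors on either part are extended to $I$ by zero.

\begin{lemma}\label{lem:teams}
There are absolute constants $\lambda,\xi>0$, with $1/\xi$ an integer, such that the following holds. From its own input, team $p\in\{1,2\}$ can construct a $\lambda$-Lipschitz map $F^p:[0,1]^I\to[0,1]^I$ with $3$-sparse values. If
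\be\label{eq:pair}
\|y^p-F^p(y^{3-p})\|\le2\xi\quad\text{for }p=1,2,
\ee
then $y^2(v_N)>0$.
\end{lemma}

\begin{proof}
Let $\Pi$ subtract the fourth largest entry of a vector from all entries and take positive parts. It is $2$-Lipschitz, has $3$-sparse values, and fixes nonnegative $3$-sparse vectors.

Let $\alpha_v\in[M]^7$ be the pointers of vertex $v$. Team~1 obtains $F^1(y)$ from $\Pi(y|_V)$ by moving the entry at each $v$ to the index $(v,\alpha_v)$.

For each $f=(v,\alpha)$, team~2 reads the seven bits that $\alpha$ selects from the arrays of $v$. It fixes a string $\omega(f)$ that has this record at $v$, or an arbitrary string if there is none. Given $y$, put $o=\Pi(y|_{V\times[M]^7})$ and $\bar o(v)=\max_\alpha o(v,\alpha)$. Define
\[
F^2(y):=\Pi\bigg(\frac{\nu_0e_{v_0}+\sum_f\nu_f\Phi_{\omega(f)}(\bar o)}{\nu_0+\sum_f\nu_f}\bigg),
\]
where $\nu_0=(3/8-\|o\|)_+$ and $\nu_f=(o(f)-1/4)_+$. At most four weights are nonzero, and their sum is at least $1/8$. So both maps are $\lambda$-Lipschitz for an absolute $\lambda$.

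When $F^2$ is applied to $F^1(y)$, we have $\bar o=\Pi(y|_V)$. By Lemma~\ref{lem:map}(a) and (b), every vector with positive weight in the average equals $\Phi_\omega(\bar o)$. Thus $F^2(F^1(y))=\Phi_\omega(\Pi(y|_V))$.

Under \eqref{eq:pair}, $y^2$ is within $2\xi$ of a $3$-sparse vector. Hence $y:=\Pi(y^2|_V)$ is within $2\xi$ of $y^2|_V$, and $\|y-\Phi_\omega(y)\|\le2\xi(\lambda+2)$. For $\xi\le1/(64(\lambda+2))$, Lemma~\ref{lem:map}(c) gives $y^2(v_N)\ge y(v_N)>0$.
\end{proof}

\medskip
\textit{From Points to Lists:} For a finite set $\Sigma$ of words, a \emph{list} is an $m$-sparse vector in $[0,1]^\Sigma$. A \emph{state} is a family $z=(z_r^p)$ of lists, indexed by $p\in\{1,2\}$ and $r\in\{1,\ldots,Q\}$.

\begin{lemma}\label{lem:lists}
There are $Q,C_1\in\mathbb N$ and $\rho\in(0,1]$, depending only on $m$, and a set $\Sigma$ with $|I|\le|\Sigma|\le|I|^{C_1}$, depending only on $m$ and $I$, such that the following holds. From $F^p$, team $p$ can construct \emph{target maps} $\tau_1^p,\ldots,\tau_Q^p$ from states to $\Sigma$. Call $(p,r)$ \emph{steady} at $z$ if $\tau_r^p$ is constant on the states within distance $\rho$ of $z$. If
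\be\label{eq:listed}
z_r^p(\tau_r^p(z))=1\quad\text{for all $(p,r)$ steady at $z$},
\ee
then $v_N$ belongs to a set of at most $C_1$ vertices that is determined by $(z^2_r)_r$ alone.
\end{lemma}

A word will contain answers to several rounds of the problem \eqref{eq:pair}. A short list cannot keep branching, so in some round the past of each team's target nearly determines its next answer. A team does not know which past is that of the other team's target. It therefore answers for every plausible pair of pasts.

\begin{proof}
\emph{Words.} Let $R=\lfloor2\xi^{-1}\ln(2m)\rfloor+1$. Let $Y$ be the set of $3$-sparse vectors in $[0,1]^I$ whose entries are multiples of $\xi$. For $s=1,\ldots,R$, define recursively
\[
\mathcal H_s:=\Sigma_1\times\cdots\times\Sigma_{s-1},\qquad k_s:=\big(4m\,8^{k_1+\cdots+k_{s-1}}\big)^2,
\]
and let $\Sigma_s$ be the set of tables $\mathcal H_s\times\mathcal H_s\to Y$ with at most $k_s$ nonzero cells. Here $\mathcal H_1$ is a singleton. Put $\Sigma:=\mathcal H_{R+1}:=\Sigma_1\times\cdots\times\Sigma_R$ and $Q:=6\sum_sk_s$. The size bounds follow by induction from
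\[
|I|\le|Y|\le(|I|(1+1/\xi))^3,\qquad |\Sigma_s|\le(|\mathcal H_s|^2|Y|)^{k_s}.
\]

A word $\sigma=(\sigma_1,\ldots,\sigma_R)$ \emph{extends} $h\in\mathcal H_s$ if every entry of $(\sigma_1,\ldots,\sigma_{s-1})-h$ is $0$ or $\xi$. Then $h$ vanishes wherever $\sigma$ does. Consequently, a word extends at most $8^{k_1+\cdots+k_{s-1}}$ elements of $\mathcal H_s$.

\emph{Targets.} Given $z$, let $\mu^p=Q^{-1}\sum_rz_r^p$. This is a measure on $\Sigma$ of mass at most $m$. Let $\mu^p[h]$ be the mass of the words that extend $h$, and put $\psi^p(h)=\clip(4\mu^p[h]-1)$. By the preceding count, $\psi^p$ is nonzero on at most $\sqrt{k_s}$ elements of $\mathcal H_s$. For $\mathbf h=(h^1,h^2)\in\mathcal H_s\times\mathcal H_s$, define
\begin{align}
y_s^p(\mathbf h)&:=\frac{\sum_{\sigma\text{ extends }h^p}\mu^p(\sigma)\,\sigma_s(\mathbf h)}{\max\{\mu^p[h^p],1/2\}},\label{eq:mean}\\
\varphi_s^p(\mathbf h)&:=\psi^1(h^1)\,\psi^2(h^2)\,F^p\big(y_s^{3-p}(\mathbf h)\big).\label{eq:ideal}
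\end{align}
The table $\varphi_s^p$ has at most $k_s$ nonzero cells, each of them $3$-sparse. With $\varphi^p=(\varphi^p_1,\ldots,\varphi^p_R)$, set, entrywise,
\be\label{eq:target}
\tau_r^p(z):=\xi\Big\lfloor\frac{\varphi^p}{\xi}+\frac r{Q+1}\Big\rfloor .
\ee
Zero entries remain zero, so $\tau_r^p(z)\in\Sigma$. This word depends only on $z$ and $F^p$.

\emph{Half of the targets are steady.} Moving $z$ by $\delta$ changes $\mu^p$ by at most $2m\delta$ in $\ell_1$ norm. By \eqref{eq:mean} and \eqref{eq:ideal}, $\varphi^p$ is therefore Lipschitz in $z$, with a constant depending only on $m$. Choose $\rho$ so that $\varphi^p/\xi$ moves by less than $1/(2Q+2)$ when $z$ moves by at most $\rho$.

If $(p,r)$ is not steady, some argument of the floor in \eqref{eq:target} is at distance less than $1/(2Q+2)$ from an integer. A zero entry of $\varphi^p$ causes this for no $r$, and a nonzero entry for at most one $r$. There are at most $3\sum_sk_s=Q/2$ nonzero entries. So, for each $p$, at least $Q/2$ indices $r$ are steady.

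\emph{Some round solves the problem.} Assume \eqref{eq:listed}. For $s\le R+1$, let
\[
h_s^p:=\xi\big\lfloor(\varphi_1^p,\ldots,\varphi_{s-1}^p)/\xi\big\rfloor\in\mathcal H_s .
\]
Every target $\tau_r^p(z)$ extends every $h_s^p$. Hence
\[
m\ge\mu^p[h_1^p]\ge\cdots\ge\mu^p[h_{R+1}^p]\ge1/2 .
\]
For each $p$, at most $\xi^{-1}\ln(2m)$ rounds $s$ violate
\be\label{eq:flat}
\mu^p[h_{s+1}^p]\ge(1-\xi)\,\mu^p[h_s^p].
\ee
By the choice of $R$, some $s$ satisfies \eqref{eq:flat} for both teams. Put $\mathbf h=(h_s^1,h_s^2)$ and $y^p=y_s^p(\mathbf h)$.

Now $y^p$ is the $\mu^p$-average of $\sigma_s(\mathbf h)$ over the words that extend $h_s^p$. The words that also extend $h_{s+1}^p$ satisfy $\|\sigma_s(\mathbf h)-\varphi_s^p(\mathbf h)\|\le\xi$. By \eqref{eq:flat}, the others carry at most a fraction $\xi$ of the mass. Therefore $\|y^p-\varphi_s^p(\mathbf h)\|\le2\xi$. Since $\psi^1(h^1_s)=\psi^2(h^2_s)=1$, this is \eqref{eq:pair}.

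Lemma~\ref{lem:teams} gives $y^2(v_N)>0$. So some word in the support of $\mu^2$ has a cell that is nonzero at $v_N$. At most $mQ\cdot Q/2$ vertices have this property.
\end{proof}

\medskip
\textit{From Lists to Agents:} We encode words by a weighted form of a perfect hash family \cite{Fredman84}. This keeps the lists short however small the demands are. Let $\pi_m:=m!/m^m$.

\begin{lemma}\label{lem:code}
Let $J$ be a set of agents with exactly $q$ actions each, and let $G=\sum_{i\in J}(\gamma^i)^2$. Suppose that $|\Sigma|\ge m$,
\be\label{eq:codecond}
G\ge\frac8{\pi_m\rho},\quad\text{and}\quad|\Sigma|^m\le e^{\pi_m^2\rho^2G/64}.
\ee
Then there are actions $\chi^i(\sigma)\in A^i$, for $i\in J$ and $\sigma\in\Sigma$, and a map $z_J$ from mixed profiles of $J$ to lists, such that for every $x$:
\begin{itemize}
\item[(a)] if $x^i(\chi^i(\sigma))\ge1/q+\gamma^i/2$ for all $i\in J$, then $z_J(x)(\sigma)=1$;
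\item[(b)] with probability at least $1-2e^{-\pi_m^2\rho^2G/64}$ over $a\sim x$, every $a'$ that differs from $a$ in at most one action satisfies $\|z_J(a')-z_J(x)\|\le\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw all $\chi^i(\sigma)$ uniformly and independently. For a set $S$ of $q$ words, let $J(S)$ consist of the agents $i$ whose actions $\chi^i(\sigma)$, $\sigma\in S$, are all different. Each agent belongs to $J(S)$ independently with probability $q!/q^q\ge\pi_m$. By the Chernoff bound,
\be\label{eq:rainbow}
\sum_{i\in J(S)}(\gamma^i)^2\ge\pi_mG/2
\ee
fails with probability at most $e^{-\pi_mG/8}$. By \eqref{eq:codecond}, we can fix a choice for which \eqref{eq:rainbow} holds for all $S$.

For $\sigma\in S$, define the score
\[
f_{S,\sigma}(x):=\frac4{\pi_mG}\sum_{i\in J(S)}\gamma^i\Big(x^i(\chi^i(\sigma))-\frac1q\Big),
\]
and let $z_J(x)(\sigma):=\clip(\min_{S\ni\sigma}f_{S,\sigma}(x))$. For $i\in J(S)$, the actions $\chi^i(\sigma)$, $\sigma\in S$, exhaust $A^i$. Hence $\sum_{\sigma\in S}f_{S,\sigma}(x)=0$. No $q$ entries of $z_J(x)$ can thus be positive together, and $z_J(x)$ is a list. Part (a) follows from \eqref{eq:rainbow}.

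For (b), note that $\E[f_{S,\sigma}(a)]=f_{S,\sigma}(x)$. Hoeffding's inequality gives
\[
\Pr\big(|f_{S,\sigma}(a)-f_{S,\sigma}(x)|>\rho/2\big)\le2e^{-\pi_m^2\rho^2G/32}.
\]
Changing one action moves a score by at most $4/(\pi_mG)\le\rho/2$. A union bound over the at most $|\Sigma|^m$ scores proves (b).
\end{proof}

\medskip
\textit{The Game:} We take $C_0$ large in terms of $m$, so $\Gamma$ is large as well. Agents with $\gamma^i<1/n$ contribute less than $1$ to $\Gamma$. Among the others, for some $q$, those with exactly $q$ actions contribute at least $(\Gamma-1)/m$. Each agent contributes at most $1$. We can therefore divide these agents into $2Q$ blocks $J_r^p$, each contributing at least $\Gamma/(4mQ)$. Team $p$ consists of the blocks $J_1^p,\ldots,J_Q^p$. All remaining agents join team~1 and have payoff zero.

Let $\ell=\lfloor c_1\Gamma\rfloor$. Since $|I|=2^{O(\ell)}$ and $|\Sigma|\le|I|^{C_1}$, the hypotheses of Lemma~\ref{lem:code} hold in every block if $c_1>0$ is small in terms of $m$ and $C_0$ is large. Write $z(x)$ for the state formed by the lists $z_{J_r^p}(x)$. The failure probabilities in Lemma~\ref{lem:code}(b) sum to at most
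\be\label{eq:fail}
4Q\exp\Big(-\frac{\pi_m^2\rho^2\Gamma}{256\,mQ}\Big)\le\frac1{4n},
\ee
where we used $\Gamma\ge C_0\ln n$. The blocks and their codes do not depend on the teams' inputs. For $i\in J_r^p$, define
\be
u^i(a):=\mathbb I\big\{a^i=\chi^i\big(\tau_r^p(z(a))\big)\big\}.
\ee
Each team can compute the payoff functions of its members from its own input.

Let $x$ be an $\epsilon$-equilibrium. Let $(p,r)$ be steady at $z(x)$, and put $\sigma=\tau_r^p(z(x))$. By Lemma~\ref{lem:code}(b) and \eqref{eq:fail},
\[
\big|u^i(b,x^{-i})-\mathbb I\{b=\chi^i(\sigma)\}\big|\le\frac1{4n}
\]
for all $i\in J_r^p$ and $b\in A^i$. Considering the deviation to $\chi^i(\sigma)$, we obtain
\[
1-x^i(\chi^i(\sigma))-\frac1{2n}\le\epsilon^i=1-\frac1q-\gamma^i .
\]
Since $\gamma^i\ge1/n$, this gives $x^i(\chi^i(\sigma))\ge1/q+\gamma^i/2$. By Lemma~\ref{lem:code}(a), the state $z(x)$ satisfies \eqref{eq:listed}.

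Suppose now that the teams run a protocol for the equilibrium task on this game. Team~2 computes its part of $z(x)$ from its own output and sends the at most $C_1$ vertices given by Lemma~\ref{lem:lists}. Team~1 returns their pointers, and team~2 reads their records. If $x$ is an $\epsilon$-equilibrium, exactly one of these vertices is on the path and in layer $N$. Its last bit is $\omega_N$, which team~2 announces. These steps cost $O(C_1\ell)$ bits. By Lemma~\ref{lem:path}, the protocol must exchange at least
\[
\Omega(2^\ell/\ell)-O(C_1\ell)\ge e^{c\Gamma}
\]
bits, for some $c>0$ depending only on $m$. \hfill$\blacksquare$

\section{ILLUSTRATIVE EXAMPLES}\label{sec:examples}

We first consider identical agents.

\medskip
\begin{corollary}
Suppose that $n\ge4$ and all agents have $m$ actions. Let $\epsilon^*(T)$ be the infimum of the common tolerances whose learning time is at most $T$. With $c,C$ as in Theorem~\ref{thm:main}, for $n^{2C}\le T\le e^n$,
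\be
\sqrt{\frac{\ln T}{8mn}}\le1-\frac1m-\epsilon^*(T)\le\sqrt{\frac{2\ln T}{cn}}.
\ee
\end{corollary}
\medskip

\begin{proof}
A common demand $\gamma$ gives $\Gamma=n\gamma^2$. If $\gamma^2=\ln T/(8mn)$, then $\gamma\le1/4$, so the tolerance is at least $1/4\ge1/n$. The upper bound in \eqref{eq:main} is then $n^C\sqrt T\le T$. Conversely, if $T^*(\epsilon)\le T$, the lower bound gives $e^{cn\gamma^2}\le n^CT\le T^2$.
\end{proof}

For example, with three actions per agent, as in the experiments of \cite{Kiremitci26b}, tolerance $2/3$ requires no learning. Tolerance $0.66$ requires $e^{\Omega(n)}$ stages in the worst case.

Theorem~\ref{thm:main} also covers mixed populations. Suppose that $k$ agents have tolerances in $[1/n,1/4]$ and the others have no demand. Then $\Gamma=\Theta(k)$, so the learning time is polynomial exactly when $k=O(\log n)$. Fast learning is also possible when every agent has a positive demand. If $\gamma^i=i^{-\alpha}/4$, the learning time is polynomial for $\alpha\ge1/2$, whereas it is $\exp(\Theta(n^{1-2\alpha}))$ for $0\le\alpha<1/2$.

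\section{CONCLUSION}\label{sec:conclusion}

We showed that the sum of the agents' squared demands determines, up to a polynomial, the time needed to learn an approximate equilibrium in general games. Single-bit messages over a changing network attain this order. Neither unrestricted messages nor knowledge of one's own payoff function improves it. Faster exploration must therefore rely on structure in the game.

Several questions remain open. The constant $c$ from our proof is extremely small, and we have not determined the exact exponent. Algorithm~\ref{alg:main} also stores and shares the whole exploration sample and searches a large grid. It would be valuable to attain the same number of stages with only the local counters and content signals used in \cite{Kiremitci26b}.

\end{document}
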